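# A Short Proof of Convergence and Complexity for an Accelerated Inexact Newton-Type Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Xue [9] proposed an accelerated inexact Newton-type projection method for quasar-monotone equations and analyzed it assuming summable inertial terms and bounded matrices. Under the same assumptions, we derive convergence of the iterates and Xue's explicit iteration bound from one counting estimate, valid for every continuous quasar-monotone mapping with a zero. For locally Lipschitz mappings the bound is $O(\epsilon^{-2-4\lambda})$, where $\lambda$ is the regularization exponent. It is $O(\epsilon^{-2})$ if the matrices are also uniformly positive definite. A polynomial example shows that two assertions of [9] need correction. The order $O(\epsilon^{-2})$ fails without a further hypothesis, and the line-search points, whose convergence we prove for $\lambda\le1$, can diverge for every $\lambda>1$.

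**Keywords** Quasar-monotone nonlinear equations, Newton-type projection method, Line search, Global convergence, Iteration complexity

## 1 Introduction

We study the system of nonlinear equations
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous. Throughout, the solution set $\Omega$ is nonempty and $F$ is quasar-monotone:
$$F(x)^\top(x-x^*)\ge0,\qquad\forall x\in\mathbb R^n,\ x^*\in\Omega.\tag{1.2}$$
An $\epsilon$-approximate solution is a point $x$ with $\|F(x)\|\le\epsilon$.

For monotone equations, Solodov and Svaiter [7] globalized a regularized Newton step by projecting onto a separating hyperplane. Yin et al. [10] added inertia and relaxation. Xue [9] then changed the line search and obtained the accelerated inexact Newton-type projection (aiNP) method. The main result of [9], stated under Assumption 3.1 below, has two parts:

- **[9, Theorem 3.3]** The iterates $x_k$, the extrapolated points $y_k$ and the line-search points $z_k$ converge to one solution.
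- **[9, Theorem 3.4]** If $F$ is locally Lipschitz, an $\epsilon$-approximate solution is found within $\lceil Q_3^2Q_7/\epsilon^2\rceil$ iterations, for certain constants $Q_3$ and $Q_7$. This bound is described there as $O(\epsilon^{-2})$.

The proof in [9] analyzes the line search twice. For continuous $F$, it argues by contradiction, shows that the step sizes vanish, extracts convergent subsequences of points and directions, and passes to the limit in a rejected test. For locally Lipschitz $F$, it starts again and bounds the step size in two cases. The same division appears in related analyses by Jin et al. [5, Theorem 4.1 and Lemma 4.3] and Hamiss et al. [4, Theorem 1 and Lemma 7]. Dang and Lan [3] also treat merely continuous operators separately.

We analyze the line search once. A continuous mapping on a ball is Lipschitz up to any prescribed error, and we choose that error too small to affect the test while $\|F(y_k)\|>\epsilon$. This bounds the number of such iterations. Finiteness of this number gives convergence, and its size gives the complexity. The limiting argument, the two cases and the boundedness of the directions are no longer needed for this step.

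The ingredients have precedents. Vanderbei [8] used approximate Lipschitz continuity in global optimization, and Nesterov's universal methods [6] match a smoothness error to the target accuracy. For an extragradient method, Yoon et al. [11] cover several regularity classes by one condition on the variation of $F$ along a trial step, and our criterion (3.8) is of that kind. Lemma 3.1 is standard: it combines the projection inequality of [7] with the summation argument of Alvarez and Attouch [2]; see also [1]. We include its proof and use no lemma of [9].

Under Assumption 3.1, our results are as follows.

(i) The sequences $\{x_k\}$ and $\{y_k\}$ converge to one solution for every $\lambda>0$. So does $\{z_k\}$ whenever it is bounded, in particular for $\lambda\le1$. The experiments in [9] use $\lambda=1$.

(ii) The bound $\lceil Q_3^2Q_7/\epsilon^2\rceil$ holds, including with the constants of [9] when $F$ is locally Lipschitz. However, $Q_7$ depends on $\epsilon$, both here and in [9]. For locally Lipschitz $F$ the resulting order is $O(\epsilon^{-2-4\lambda})$, and it is $O(\epsilon^{-2})$ if the matrices are uniformly positive definite.

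(iii) The two remaining assertions are false. For every $\lambda>0$ the method can need more than $O(\epsilon^{-2})$ iterations, and for every $\lambda>1$ it can have $\|z_k\|\to\infty$.

Section 2 recalls the method, Section 3 proves (i) and (ii), and Section 4 proves (iii). Section 5 concludes.

## 2 Algorithm

We write $F$ and $y_k$ for the objects denoted $\mathfrak E$ and $\tilde x_k$ in [9]. A matrix $M$ is called positive semidefinite if $d^\top Md\ge0$ for all $d$; symmetry is not required.

---

**Algorithm 1** The aiNP method [9]

**Step 0.** Take $x_0=x_{-1}\in\mathbb R^n$, $\alpha,p,\tau\in(0,1)$, $\lambda,\sigma,\gamma,\kappa_1,\kappa_2>0$, $\rho\in(0,2)$ and $0<\xi_{\min}\le\xi_{\max}$. Put $k=0$.

**Step 1.** Pick $\alpha_k\in[0,\alpha]$ and put $y_k=x_k+\alpha_k(x_k-x_{k-1})$. Stop if $F(x_k)=0$ or $F(y_k)=0$.

**Step 2.** Pick $\xi_k\in[\xi_{\min},\xi_{\max}]$ and a positive semidefinite $M_k$. With $\nu_k=\xi_k\|F(y_k)\|^\lambda$, find $d_k$ such that
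$$q_k:=F(y_k)+(M_k+\nu_kI)d_k\quad\text{satisfies}\quad\|q_k\|\le p\min\{\sqrt n,\nu_k\|d_k\|\}.\tag{2.1}$$

**Step 3.** Let $t_k$ be the largest $t\in\{\gamma,\gamma\tau,\gamma\tau^2,\dots\}$ with
$$-F(y_k+td_k)^\top d_k\ge\sigma t\max\{\kappa_1\|F(y_k+td_k)\|\|d_k\|,\ \kappa_2\|d_k\|^2\}.\tag{2.2}$$
Put $z_k=y_k+t_kd_k$. Stop if $F(z_k)=0$.

**Step 4.** Put
$$s_k=\frac{F(z_k)^\top(y_k-z_k)}{\|F(z_k)\|},\qquad x_{k+1}=y_k-\rho s_k\frac{F(z_k)}{\|F(z_k)\|}.\tag{2.3}$$
Increase $k$ by one and go to Step 1.

---

The method stops only at an exact solution. We assume $x_0\notin\Omega$ and let $k$ range over the completed iterations. Fix $\mu_0\ge0$ such that $d^\top M_kd\ge\mu_0\|d\|^2$ for all $k$ and $d$. This is no restriction, since $\mu_0=0$ always qualifies.

**Lemma 2.1** Steps 2 and 3 are well defined, $d_k\ne0$, and
$$-F(y_k)^\top d_k\ge\big(\mu_0+(1-p)\nu_k\big)\|d_k\|^2.\tag{2.4}$$

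**Proof.** The matrix $M_k+\nu_kI$ is invertible, so (2.1) is solvable. Since $F(y_k)\ne0$, the vector $d_k=0$ does not satisfy (2.1). Inequality (2.4) follows from $-F(y_k)^\top d_k=d_k^\top(M_k+\nu_kI)d_k-q_k^\top d_k$. Hence, as $t\to0$, the left side of (2.2) has a positive limit, while the right side tends to zero. $\square$

## 3 Convergence Result

We collect the hypotheses of [9, Theorem 3.3] in one assumption.

**Assumption 3.1** The sum $A:=\sum_k\alpha_k\|x_k-x_{k-1}\|^2$ is finite, and $\|M_k\|\le Q_0$ for some constant $Q_0$ and all $k$.

### 3.1. Global Convergence

**Lemma 3.1** Let Assumption 3.1 hold, let $x^*\in\Omega$, and put $R^2:=\|x_0-x^*\|^2+2A/(1-\alpha)$. Then $\|y_k-x^*\|\le R$ for all $k$, and
$$\sum_kt_k^4\|d_k\|^2\le\sum_k\frac{s_k^2}{\sigma^2\kappa_1^2}\le Q_5:=\frac{R^2}{\rho(2-\rho)\sigma^2\kappa_1^2}.\tag{3.1}$$
If the method does not stop, then $\lim_k\|x_k-x^*\|$ exists.

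**Proof.** Put $\psi_k=\|x_k-x^*\|^2$ and $w_k=\max\{0,\|y_k-x^*\|^2-\psi_k\}$. By (2.2), $s_k\ge\sigma\kappa_1t_k^2\|d_k\|>0$, which gives the first inequality in (3.1). By (1.2), $F(z_k)^\top(y_k-x^*)\ge s_k\|F(z_k)\|$. Expanding $\psi_{k+1}$ by means of (2.3), we get
$$\psi_{k+1}+\rho(2-\rho)s_k^2\le\|y_k-x^*\|^2\le\psi_k+w_k.\tag{3.2}$$
We have $w_0=0$. For $k\ge1$, (3.2) gives $\psi_k-\psi_{k-1}\le w_{k-1}$, so the identity
$$\|y_k-x^*\|^2-\psi_k=\alpha_k(\psi_k-\psi_{k-1})+\alpha_k(1+\alpha_k)\|x_k-x_{k-1}\|^2$$
yields $w_k\le\alpha w_{k-1}+2\alpha_k\|x_k-x_{k-1}\|^2$. Taking partial sums gives $\sum_kw_k\le2A/(1-\alpha)$.

Telescoping (3.2) now bounds both $\|y_k-x^*\|^2$ and $\rho(2-\rho)\sum_ks_k^2$ by $\psi_0+\sum_kw_k\le R^2$. Finally, $\psi_k-\sum_{j<k}w_j$ is nonincreasing and bounded below, so $\psi_k$ converges. $\square$

Fix $x^*\in\Omega$, and let $B$ be the closed ball of radius $R+1$ about $x^*$. Put $Q_2:=\max_B\|F\|$ and $Q_3:=Q_0+(1+p)\xi_{\max}Q_2^\lambda$. By (2.1),
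$$\|F(y_k)\|\le Q_3\|d_k\|.\tag{3.3}$$
For $\eta>0$, let $L(\eta)$ be the least nonnegative constant such that
$$\|F(u)-F(v)\|\le\max\{L(\eta)\|u-v\|,\ \eta\},\qquad\forall u,v\in B.\tag{3.4}$$
This constant is finite. Indeed, by uniform continuity there is $\delta>0$ such that the left side is at most $\eta$ when $\|u-v\|\le\delta$, and therefore $L(\eta)\le2Q_2/\delta$.

**Lemma 3.2** Let Assumption 3.1 hold and let $\epsilon>0$. Put
$$\mu:=\mu_0+(1-p)\xi_{\min}\epsilon^\lambda,\qquad K:=\max\Big\{Q_2,\ L\Big(\frac{\mu\epsilon}{2Q_3}\Big),\ 2\sigma\kappa_1Q_3,\ \sigma\kappa_2\Big\},\tag{3.5}$$
$Q_6:=\min\{\gamma,\tau\mu/(2K)\}$ and $Q_7:=Q_5/Q_6^4$. Then
$$\#\{k:\|F(y_k)\|>\epsilon\}<\frac{Q_3^2Q_7}{\epsilon^2}.\tag{3.6}$$

**Proof.** Take $k$ with $\|F(y_k)\|>\epsilon$, and write $y=y_k$, $d=d_k$. By (2.4), $-F(y)^\top d\ge\mu\|d\|^2$, so $\mu\|d\|\le\|F(y)\|$. Together with (3.3), this gives
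$$\mu\|d\|\le Q_2,\qquad\mu\le Q_3,\qquad\|d\|>\epsilon/Q_3.\tag{3.7}$$
For $t>0$, put $e=\|F(y+td)-F(y)\|/\|d\|$. Then
$$-F(y+td)^\top d\ge(\mu-e)\|d\|^2,\qquad\|F(y+td)\|\le(Q_3+e)\|d\|.$$
Thus $t$ satisfies (2.2) whenever
$$e+\sigma t\max\{\kappa_1(Q_3+e),\ \kappa_2\}\le\mu.\tag{3.8}$$

Let $t\le\mu/(2K)$. Then $t\|d\|\le Q_2/(2K)<1$, so $y+td\in B$. By (3.4) and (3.7),
$$e\le\max\Big\{Kt,\ \frac{\mu\epsilon}{2Q_3\|d\|}\Big\}\le\frac\mu2\le Q_3.$$
The left side of (3.8) is therefore at most $\mu/2+Kt\le\mu$. So every $t\le\mu/(2K)$ satisfies (2.2), and backtracking returns $t_k\ge Q_6$.

Consequently, each index counted in (3.6) contributes more than $Q_6^4\epsilon^2/Q_3^2$ to the first sum in (3.1). That sum is at most $Q_5$, which proves (3.6). $\square$

**Theorem 3.1** Let Assumption 3.1 hold, and suppose that the method does not stop. Then $\{x_k\}$ and $\{y_k\}$ converge to the same point $\bar x\in\Omega$. The sequence $\{z_k\}$ converges to $\bar x$ if and only if it is bounded, and it is bounded if $\lambda\le1$ or $\mu_0>0$.

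**Proof.** The set in (3.6) is finite for every $\epsilon$, which means that $F(y_k)\to0$. Hence the bounded sequence $\{y_k\}$ has a cluster point $\bar x\in\Omega$. Since $\|y_k-x_k\|^2\le\alpha_k\|x_k-x_{k-1}\|^2\to0$, it is also a cluster point of $\{x_k\}$. By Lemma 3.1, $\lim_k\|x_k-\bar x\|$ exists, so this limit is zero. Thus $x_k\to\bar x$ and $y_k\to\bar x$.

If $\{z_k\}$ is bounded, then (2.2) and (3.1) give $\sigma\kappa_2\|z_k-y_k\|^2\le s_k\|F(z_k)\|\to0$. The converse is immediate. Finally, (2.4) gives
$$\|z_k-y_k\|\le\gamma\|d_k\|\le\frac{\gamma\|F(y_k)\|}{\mu_0+(1-p)\xi_{\min}\|F(y_k)\|^\lambda},$$
which is bounded if $\lambda\le1$ or $\mu_0>0$. $\square$

### 3.2. Iteration-Complexity Analysis

**Theorem 3.2** Let Assumption 3.1 hold. For each $\epsilon>0$, the method finds an $\epsilon$-approximate solution within
$$N=\lceil Q_3^2Q_7/\epsilon^2\rceil$$
iterations, where $Q_7=Q_7(\epsilon)$ is given in Lemma 3.2. If $F$ is locally Lipschitz, then $N=O(\epsilon^{-2-4\lambda})$ as $\epsilon\to0$. If moreover $\mu_0>0$, then $N=O(\epsilon^{-2})$.

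**Proof.** Unless the method stops at a solution during its first $N$ iterations, (3.6) shows that $\|F(y_k)\|\le\epsilon$ for some $k<N$. A locally Lipschitz mapping is Lipschitz on the compact ball $B$. In that case $L(\eta)$ is bounded independently of $\eta$, so $K$ is bounded independently of $\epsilon$, and $Q_7=O(1+\mu^{-4})$. Both orders now follow from the definition of $\mu$. $\square$

**Remark 3.1** The constants of [9] are recovered as well. The count uses only $\sum_kt_k^4\|d_k\|^2\le Q_5$, inequality (3.3), and $t_k\ge Q_6$ at the counted indices. These are the defining properties of $Q_5$, $Q_3$ and $Q_6$ in [9], and any constants having them may be used.

To obtain the particular $Q_6$ of [9], take $\mu_0=0$ and a counted index with $t_k<\gamma$. Then $t=t_k/\tau\le\gamma$ violates (3.8). If $F$ is $L$-Lipschitz on a set containing $y_k$ and $y_k+td_k$, then $e\le Lt\le L\gamma$, and so
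$$t_k>\frac{\tau(1-p)\xi_{\min}\epsilon^\lambda}{L+\sigma\max\{\kappa_1(Q_3+L\gamma),\ \kappa_2\}}.$$
This is the bound in the proof of [9, Lemma 3.3]. Its factor $\epsilon^\lambda$ enters $Q_7=Q_5/Q_6^4$ as $\epsilon^{-4\lambda}$, a dependence that the description $O(\epsilon^{-2})$ omits.

## 4 Counterexamples

This section is not needed for the proofs above. It shows that the qualifications in Theorems 3.1 and 3.2 cannot be dropped.

Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$. We use a rescaled form of the classical rotation example:
$$F(x)=\|x\|^{m-1}Jx,\qquad m\ge3\text{ odd}.\tag{4.1}$$
This mapping is polynomial, $\Omega=\{0\}$, and (1.2) holds with equality. We take $\alpha_k=0$, $\xi_k=\xi$ and $q_k=0$, so that $y_k=x_k$. All parameters of Step 0 are arbitrary.

Dropping the index $k$, write $r=\|x\|$, $u=x/r$ and $v=-Ju$. Then $Jv=u$ and $F(x)=-r^mv$. Every direction below has the form $d=au+bv$ with $a\ge0$ and $b>0$. The point $z=x+td=(r+ta)u+tbv$ satisfies
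$$\|z\|>\max\{r,tb\},\qquad-F(z)^\top d=rb\|z\|^{m-1}.$$
Hence (2.2) is equivalent to
$$rb\ge\sigma\kappa_1t\|d\|\|z\|\qquad\text{and}\qquad rb\|z\|^{m-1}\ge\sigma\kappa_2t\|d\|^2.\tag{4.2}$$
Since $F(z)^\top z=0$, the update (2.3) gives
$$s=\frac{rtb}{\|z\|}<\min\{r,tb\},\qquad r_{k+1}^2=r_k^2-\rho(2-\rho)s_k^2\ge r_k^2-s_k^2.\tag{4.3}$$
In particular, $0<r_{k+1}<r_k$, and the method never stops.

### 4.1. Slow Convergence

**Proposition 4.1** Let $\lambda>0$, let $F$ be given by (4.1), and let $x_0\neq0$ be sufficiently small. There are positive semidefinite matrices with $\|M_k\|\le2$ and a constant $c>0$ such that, for all small $\epsilon$, the method needs at least $c\,\epsilon^{-2\theta+2/m}$ iterations before $x_k$ or $z_k$ is an $\epsilon$-approximate solution. One can take

(i) $\theta=1+\lambda$, with symmetric $M_k$;

(ii) $\theta=1+2\lambda$, with $M_k=-J$.

**Proof.** Since $r_k$ decreases, a small $x_0$ makes $r$ and $\nu=\xi r^{m\lambda}$ small at every iteration. In particular, we may assume $\nu\le1/8$.

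For (i), put
$$g=-\sqrt\nu\,u+(1-2\nu)v,\qquad M=\frac{gg^\top}{1-4\nu},\qquad d=r^m\Big(\frac u{\sqrt\nu}+2v\Big).$$
Then $\|g\|\le1$, so $\|M\|\le2$. Also $g^\top d=r^m(1-4\nu)$, so $Md=r^mg$. For (ii), put $M=-J$ and $d=r^m(u+\nu v)/(1+\nu^2)$.

In both cases $(M+\nu I)d=r^mv=-F(x)$ and $b\le2r^m$. The ratio $b/a$ equals $2\sqrt\nu$ in (i) and $\nu$ in (ii).

For the accepted step, the first inequality in (4.2) gives $t\|d\|\le2r^m/(\sigma\kappa_1)\le r$, as $r$ is small. Thus $\|z\|\le2r$. The second inequality and (4.3) then give
$$s\le tb\le\frac{2^{m-1}r^m}{\sigma\kappa_2}\Big(\frac ba\Big)^2\le Cr^{m\theta},$$
with $C$ independent of $r$.

Put $\beta=2m\theta-2>0$. By (4.3), $r_{k+1}^2\ge r_k^2(1-C^2r_k^\beta)$, and we may assume $C^2r_0^\beta\le1/2$. By convexity, $(1-h)^{-\beta/2}\le1+2^{1+\beta/2}h$ for $0\le h\le1/2$. Therefore
$$r_{k+1}^{-\beta}\le r_k^{-\beta}+C',\qquad C':=2^{1+\beta/2}C^2.$$
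Since $\|F(z_k)\|\ge\|F(x_k)\|=r_k^m$, reaching the tolerance $\epsilon$ at iteration $k$ requires $r_0^{-\beta}+C'k\ge\epsilon^{-\beta/m}$. As $\beta/m=2\theta-2/m$, the claim follows. $\square$

For $m>1/\lambda$, part (i) rules out $O(\epsilon^{-2})$ even with symmetric matrices. For example, $\lambda=1$ and $m=3$ give at least $c\,\epsilon^{-10/3}$ iterations. Since $m$ can be arbitrarily large, part (ii) shows that the exponent $2+4\lambda$ in Theorem 3.2 cannot be lowered when nonsymmetric matrices are allowed.

### 4.2. Divergence of the Line-Search Points

**Proposition 4.2** Let $\lambda>1$, and let $F$ be given by (4.1) with $m\ge5$ and $m(\lambda-1)\ge4$. If $M_k=0$ for all $k$ and $x_0\ne0$, then $x_k\to0$ but $\|z_k\|\to\infty$.

**Proof.** Here $a=0$ and $\|d\|=b=r^{-m(\lambda-1)}/\xi$. Theorem 3.1 gives $r_k\to0$. For large $k$ we thus have $r\le1$, $b\ge r^{-4}/\xi$ and $\gamma b\ge1/r$. So some $t=\gamma\tau^i$ satisfies $\tau/r<tb\le1/r$.

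For this $t$ we have $\tau/r<\|z\|\le2/r$. The two inequalities in (4.2) therefore follow from
$$r^{-3}/\xi\ge2\sigma\kappa_1r^{-2}\qquad\text{and}\qquad\tau^{m-1}r^{2-m}\ge\sigma\kappa_2r^{-1},$$
both of which hold for small $r$. Hence $t_k\ge t$ for large $k$, and $\|z_k\|>\tau/r_k\to\infty$. $\square$

The proof in [9] deduces convergence of $\{z_k\}$ from its equation (3.15). That equation is obtained under the hypothesis $\liminf_k\|F(y_k)\|>0$, which the same proof then refutes, so it is not available afterwards.

## 5 Conclusions

Under Assumption 3.1, the single estimate (3.6) gives both the convergence of the aiNP iterates and the explicit iteration bound of [9]. Local Lipschitz continuity serves only to turn that bound into the order $O(\epsilon^{-2-4\lambda})$, or $O(\epsilon^{-2})$ for uniformly positive definite matrices. The examples show that the order $O(\epsilon^{-2})$, and convergence of the line-search points for $\lambda>1$, both require hypotheses beyond those of [9].
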